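\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ML}{\mathit{ML}}
\newcommand{\hm}{\mathrm{hm}}
\newcommand{\mem}{\mathrm{mem}}
\newcommand{\memf}{\mathrm{mem}_{\mathrm{fin}}}
\newcommand{\AF}{\mathsf{AF}\,}
\newcommand{\AW}{\mathsf{A}_W}
\newcommand{\gate}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On Bisimulation Somewhere Else and Positional Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In basic modal logic, every Kripke model can be replaced by an equivalent one in which equivalent worlds are bisimilar. We show that this is impossible for CTL, CTL$^*$ and the modal $\mu$-calculus. Each has a satisfiable theory with no such model, and so has no canonical Kripke model, whatever accessibility relation is chosen. The obstacle is the memory needed to win infinite games. For basic modal logic extended with one universal path formula, given by a prefix-independent $\omega$-regular objective with silent steps, a canonical model exists iff the objective is positional. For Muller objectives, the number of bisimulation classes needed per theory is exactly the memory of the objective. As an application, we classify the fragments of the guarded $\mu$-calculus that are closed under Boolean and modal operators, Fischer--Ladner closure and insertion of tests. Such a fragment has a canonical model iff it lies in the continuous $\mu$-calculus.
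\end{abstract}

\section{Introduction}

Every logic induces an equivalence on models, and one would like to describe this equivalence without mentioning formulas. For modal logics the natural candidate is bisimilarity. It is too fine in general, but for basic modal logic $\ML$ the difference can be removed by changing the models. A model is equivalent to its ultrafilter extension, and equivalent worlds of ultrafilter extensions are bisimilar. This is known as \textit{bisimulation somewhere else}~\cite{BRV}.

Wang and Dechesne~\cite{WD} lifted this result to classes of models, and so described the expressive power of $\ML$ structurally. Their method depends on compactness. They end by suggesting a search for other classes of models, and other liftings, that would serve non-compact logics such as the modal $\mu$-calculus.

To follow their route, one first needs enough models in which equivalent worlds are bisimilar. Non-compactness does not exclude such models, since propositional dynamic logic (PDL) has them. Nor does the familiar failure of the usual canonical model of the $\mu$-calculus, since another accessibility relation might work. We show that for the $\mu$-calculus, and already for CTL, some theories have no such model at all.

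The reason is game-theoretic. A theory leaves some freedom in the choice of successors. A model exercises this freedom as a strategy does, and a model in which equivalent worlds are bisimilar must do so without memory. Our main construction hides the choices of an arbitrary finite game in this freedom, where no $\mu$-calculus formula can see them.

Section~\ref{prel} introduces the \textit{Hennessy--Milner number} of a logic, which counts the bisimulation classes needed per theory. In Section~\ref{main} we bound it below by the memory needed in finite games with prefix-independent $\omega$-regular objectives (Theorem~\ref{lower}). The bound applies to every \textit{compositional} logic that expresses the objective on all paths; all sublogics of the $\mu$-calculus are compositional. For the least such logic we prove an upper bound, which matches for Muller objectives and settles when a canonical model exists (Theorem~\ref{exact}). In Section~\ref{frag} we consider fragments of the $\mu$-calculus with certain syntactic closure properties. Among these, bisimulation somewhere else holds exactly for the fragments expressible in infinitary modal logic $\ML_\infty$, and these are the fragments of the continuous $\mu$-calculus (Theorem~\ref{dich}).

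\paragraph{Related work.}
Canonical models of $\ML$ with a freely chosen relation occur in Visser's description of maximal Hennessy--Milner classes, presented in~\cite{Hol}. A canonical model for PDL is obtained from an infinitary calculus in~\cite{RKV}. The $\mu$-calculus has canonical general frames, in which fixed points are computed among the admissible sets~\cite{AKM}; we use the standard semantics throughout. Rooduijn and Venema~\cite{RV} established filtration and finitary canonical models for the continuous $\mu$-calculus, which rests on~\cite{Fon}. The positive half of Theorem~\ref{dich} adapts their argument. They also recall that $\mu x.\Box x$ defeats filtration. That example rules out one construction, whereas we have to rule out all models of a theory. Deriving models from strategies goes back to small model theorems for single formulas~\cite{SE}. The results on memory that we use are from~\cite{BL,DJW,CCL,CO23,CO24}.

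\section{Preliminaries}\label{prel}

\subsection{Bisimulation Somewhere Else}

Models are Kripke models with one relation $\to$. Unless stated otherwise, the set of proposition letters is countably infinite. We often write $w$ for the pointed model $M,w$.

A \textit{logic} $L$ is a set of bisimulation-invariant formulas that contains the letters and is closed under $\neg$, $\land$ and $\Diamond$. Its induced equivalence is $\equiv_L$. A \textit{theory} is the set of all $L$-formulas true at some pointed model, so theories are complete and satisfiable. We write $\AF c$ for $\mu x.(c\lor\Box x)$, which says that every infinite path meets $c$. Temporal logics are read through their translations into the $\mu$-calculus~\cite{BS,Dam}.

\begin{defi}
Let $L$ be a logic.
\begin{enumerate}
\item $L$ has \emph{bisimulation somewhere else} if there is a class $\mc{H}$ of models such that every theory holds at a world of a member of $\mc{H}$, and any two $L$-equivalent worlds of members of $\mc{H}$ are bisimilar.
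\item A \emph{canonical model} for $L$ is a model in which every theory holds at exactly one world.
\item The \emph{Hennessy--Milner number} $\hm(L)$ is the least integer $m$ such that every theory has a model in which each $\equiv_L$-class consists of at most $m$ bisimulation classes. It is $\infty$ if there is no such $m$.
\end{enumerate}
\end{defi}

For $\ML$, the ultrafilter extensions form such a class $\mc{H}$. It matters that (1) speaks of all worlds: for designated points alone, one could simply pick one model per theory.

A logic has bisimulation somewhere else iff it has a canonical model. Indeed, a canonical model forms a class $\mc{H}$ by itself. Conversely, take one member of $\mc{H}$ per theory, form the disjoint union and factor out bisimilarity. Both properties imply $\hm(L)=1$.

We concentrate on models because, for countable logics, the class-level theorem of~\cite{WD} cannot be kept in its original form without compactness. As in that paper, $\mc{C}_1\asymp_L\mc{C}_2$ means that no formula is true throughout one class and false throughout the other.

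\begin{prop}\label{classes}
Let $L$ be a countable logic. Suppose that to each class $\mc{C}$ of pointed models one can assign a class $\mc{C}^*$ validating the same formulas, so that $\mc{C}_1^*$ and $\mc{C}_2^*$ have bisimilar members whenever $\mc{C}_1\asymp_L\mc{C}_2$. Then $L$ is compact.
\end{prop}
\begin{proof}
See Appendix~\ref{app-classes}.
\qed\end{proof}

\subsection{Compositional Logics}

Let $\approx$ be an equivalence on pointed models. A relation $Z$ between the worlds of two models is a \textit{bisimulation up to} $\approx$ if every pair in $Z$ either lies in $\approx$, or agrees on all letters and satisfies the back and forth conditions for $Z$.

\begin{defi}
A \emph{finite congruence} is an equivalence $\approx$ with finitely many classes that contains every bisimulation up to $\approx$. A logic is \emph{compositional} if each of its formulas is invariant under some finite congruence.
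\end{defi}

The congruence need not be definable in the logic. The next fact is standard.

\begin{lem}\label{comp}
Every logic expressible in the $\mu$-calculus is compositional.
\end{lem}
\begin{proof}
See Appendix~\ref{app-comp}.
\qed\end{proof}

\subsection{Games and Memory}

Fix a finite ordered set $K$ of letters. An \textit{objective} is a nonempty $\omega$-regular set $W\subseteq K^\omega$ that is prefix-independent, i.e.\ $k\xi\in W$ iff $\xi\in W$. A \textit{label} is an element of $K\cup\{\eps\}$. An infinite sequence of labels is \textit{good} if deleting every $\eps$ leaves an infinite word in $W$.

The label of a world is the first letter of $K$ true there. If there is none, the label is $\eps$ and the world is \textit{silent}. The formula $\AW$ says that every infinite path from the current world has a good sequence of labels. By prefix-independence it is equivalent to $\Box\AW$. Let $L_W$ be the least logic containing $\AW$. It is expressible in the $\mu$-calculus~\cite{Dam}.

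An \textit{arena} is a set of positions, each with a nonempty set of \textit{moves}. A move is a set of pairs $(k,v)$ of a label and a position. At each turn Eve picks a move of the current position, Adam picks a pair $(k,v)$ in it, and play continues at $v$. Eve wins if Adam gets stuck or the sequence of labels is good.

A \textit{strategy} is a set $S$ of states. Each state $s$ lies over a position $|s|$ and has a set $\mathit{out}(s)$ of pairs $(k,r)$ of a label and a state, such that
\[\{(k,|r|)\mid(k,r)\in\mathit{out}(s)\}\]
is a move at $|s|$. The strategy \textit{wins from} $v$ if some state lies over $v$ and all infinite paths in $S$ are good. It has \textit{memory} $m$ if at most $m$ states lie over each position.

Let $\mem(W)$ be the least $m$ such that, whenever Eve can win from a position of an arena, she can do so with memory $m$. Define $\memf(W)$ likewise for finite arenas. We call $W$ \textit{positional} if $\mem(W)=1$. Note that these notions allow silent steps.

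The \textit{Muller objective} of a nonempty family $\mc{F}$ of nonempty subsets of $K$ consists of the words whose set of infinitely recurring letters is in $\mc{F}$. The \textit{children} of a nonempty $X\subseteq K$ are the maximal nonempty $Y\subset X$ such that exactly one of $X,Y$ is in $\mc{F}$. Put $m(X)=1$ if $X$ has no children. Otherwise $m(X)$ is the sum of the values of its children if $X\in\mc{F}$, and their maximum if not. Let $m_{\mc{F}}=m(K)$.

We use the following known results.

\begin{thm}\label{known}
Let $W$ be an objective.
\begin{enumerate}
\item If Eve wins from a position of a finite arena, she does so with a finite strategy~\cite{BL}.
\item If $\memf(W)=1$ then $W$ is positional. Positionality is decidable from an automaton for $W$~\cite{CO24}.
\item For the Muller objective of $\mc{F}$, $\memf(W)=\mem(W)=m_{\mc{F}}$ (\cite{DJW}; see~\cite{CCL,CO23} for edge-labelled games).
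\end{enumerate}
\end{thm}

The sources use graphs whose vertices are divided between the players. These are special arenas. Conversely, an arena becomes such a graph if each move is made a vertex of Adam, entered by an $\eps$-edge, and empty moves are continued by a fixed ultimately periodic good path. We apply the results to the $\omega$-regular set of good sequences, with $\eps$ as an ordinary colour. This does not change $m_{\mc{F}}$: every set in the recursion gains $\eps$, and the childless members of $\mc{F}$ gain the single child $\{\eps\}$.

\section{Canonical Models and Strategies}\label{main}

In this section we pass from games to theories and back. The first direction is our main result.

\begin{thm}\label{lower}
Let $W$ be an objective. Let $v_0$ be a position of a finite arena from which Eve can win, but not with memory less than $m$. There is a countable pointed model $M,h\vDash\AW$, using the letters of $K$ and one more, with the following property.

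For every compositional logic $L$ whose letters include these, if $N,u_0\equiv_L M,h$ and $N,u_0\vDash\AW$, then $N$ has $m$ worlds that are $L$-equivalent and pairwise non-bisimilar.
\end{thm}

\subsection{Hiding a Game in a Theory}

Fix a finite strategy $S$ winning from $v_0$, a state $s_0$ over $v_0$, and a letter $t\notin K$.

The idea is to let Eve announce a move and then retract it finitely often. A retracted move leaves an approximation of itself behind. The approximations can be arbitrarily good, so no formula detects which announcement is final. Yet some announcement must be final, because retracting forever gives an infinite silent path. This use of a countable closed set without isolated points is suggested by Hurewicz's theorem on co-analytic sets~\cite{Kec}.

For $\alpha\le\omega$, an \textit{$\alpha$-record} over a position $v$ is a finite sequence
\[\sigma=r_0\,n_1\,r_1\cdots n_l\,r_l\qquad(l\ge0)\]
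of states $r_i$ over $v$ and numbers $n_i<\alpha$. A single state is thus a record. The worlds of $M$ of \textit{level} $\alpha$ are
\[H^\alpha_s,\quad C^\alpha_s,\quad E^\alpha_{k,s},\quad T^\alpha_\sigma,\quad \gate{n}{T^\alpha_\sigma},\]
for states $s$, labels $k$, $\alpha$-records $\sigma$ and $n\in\omega$. Worlds of the last kind are \textit{gates}. There are also \textit{tags} $D_n$ for $n\in\omega$, which have level $0$. The edges are:
\[
\begin{array}{ll}
H^\alpha_s\to T^\alpha_\sigma & \text{if $\sigma$ ends in $s$;}\\[2pt]
T^\alpha_\sigma\to\gate{n}{T^n_r} & \text{if $n<\alpha$ and $r,\sigma$ lie over one position;}\\[2pt]
T^\alpha_s\to C^\alpha_s; & \\[2pt]
T^\alpha_{sn\tau}\to C^n_s,\quad T^\alpha_{sn\tau}\to\gate{n}{T^\alpha_\tau};\quad & \\[2pt]
C^\alpha_s\to E^\alpha_{k,r} & \text{if $(k,r)\in\mathit{out}(s)$;}\\[2pt]
E^\alpha_{k,r}\to H^\alpha_r; & \\[2pt]
\gate{n}{x}\to x,\quad\gate{n}{x}\to D_n; & \\[2pt]
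D_{n+1}\to D_n,\quad D_0\to H^0_{s_0}. &
\end{array}
\]
The letter $t$ holds exactly at the tags, and $k\in K$ holds exactly at the worlds $E^\alpha_{k,r}$. All other letters are false. Put $h=H^\omega_{s_0}$. If no move is empty, $M$ is serial.

\begin{lem}\label{good}
$\AW$ holds at every world of $M$.
\end{lem}
\begin{proof}
No edge raises the level, so an infinite path eventually stays at one level $\alpha$. Within a level, records get shorter and tags count down, so the path reaches some $H^\alpha_s$. It meets no tag afterwards: tags have level $0$, and no gate is reachable from $H^0_s$. It therefore moves to a record ending in $s$ and shortens it to $s$. It then passes through $C^\alpha_s$ and some $E^\alpha_{k,r}$ to $H^\alpha_r$, where $(k,r)\in\mathit{out}(s)$. This repeats. Apart from a prefix and silent worlds, its labels are those of an infinite path in $S$.
\qed\end{proof}

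The finite levels converge to level $\omega$:

\begin{lem}\label{conv}
Let $\approx$ be a finite congruence. For all sufficiently large $n<\omega$ and all states $s$, we have $T^n_s\approx T^\omega_s$ and $C^n_s\approx C^\omega_s$.
\end{lem}
\begin{proof}
For $i,j\in\omega$, put $i\sim j$ if $D_i\approx D_j$, and $T^i_s\approx T^j_s$ and $C^i_s\approx C^j_s$ for all $s$. As $S$ is finite, $\sim$ has finitely many classes. Let $n$ be so large that each class has a member below $n$. For records, write $\sigma\sim\sigma'$ if they have the same sequence of states and their corresponding numbers are $\sim$-related.

Let $Z$ consist of the following pairs of worlds of $M$:
\begin{enumerate}
\item[(a)] all pairs in $\approx$;
\item[(b)] $(H^n_s,H^\omega_s)$, $(C^n_s,C^\omega_s)$ and $(E^n_{k,s},E^\omega_{k,s})$;
\item[(c)] $(T^n_\sigma,T^\omega_{\sigma'})$ with $\sigma\sim\sigma'$;
\item[(d)] $(\gate{i}{x},\gate{j}{y})$ with $i\sim j$ and $(x,y)$ as in (a) or (c).
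\end{enumerate}
The pairs in (b)--(d) agree on letters. We check back and forth.

Every $n$-record is an $\omega$-record, and every $\omega$-record is $\sim$-related to an $n$-record. This handles the pairs of $H$-worlds. The other pairs in (b), and those in (d), are immediate.

In (c), a gate $\gate{j}{T^j_r}$ on either side is matched by $\gate{i}{T^i_r}$, where $i\sim j$ and $i<n$. If $\sigma=\sigma'=s$, the remaining successors form a pair in (b). If $\sigma=si\tau$ and $\sigma'=sj\tau'$, they form the pair $(C^i_s,C^j_s)$ in (a) and the pair $(\gate{i}{T^n_\tau},\gate{j}{T^\omega_{\tau'}})$ in (d).

So $Z$ is a bisimulation up to $\approx$, and is contained in $\approx$.
\qed\end{proof}

It follows that a theory does not reveal Eve's memory state:

\begin{lem}\label{hide}
If $L$ is compositional and $|s|=|r|$, then $H^\omega_s\equiv_L H^\omega_r$.
\end{lem}
\begin{proof}
Let $\approx$ be a finite congruence, and take $n$ as in Lemma~\ref{conv}. Two worlds that agree on letters, and whose successors meet the same $\approx$-classes, are $\approx$-related. We use this repeatedly to show that
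\[T^\omega_\sigma\approx T^\omega_{\sigma nr}\]
for all $\sigma$ ending in $s$, by induction on the length of $\sigma$.

The world $T^\omega_{snr}$ differs from $T^\omega_s$ in two ways. It has the successor $C^n_s$ in place of $C^\omega_s$, and these are $\approx$-related. It also has the extra successor $\gate{n}{T^\omega_r}$, which is $\approx$-related to the common successor $\gate{n}{T^n_r}$. For a longer record $\sigma=s'i\tau$, the only successors that differ are $\gate{i}{T^\omega_\tau}$ and $\gate{i}{T^\omega_{\tau nr}}$, and the induction hypothesis applies.

Thus every successor of $H^\omega_s$ is $\approx$-related to one of $H^\omega_r$, and symmetrically. So $H^\omega_s\approx H^\omega_r$ for every finite congruence $\approx$.
\qed\end{proof}

\subsection{Recovering a Strategy from a Model}

Now fix $L$ and $N,u_0$ as in Theorem~\ref{lower}. We may assume that $N$ is generated by $u_0$, so $\AW$ holds throughout $N$.

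Let $U$ be an ultrafilter on an index set $I$, and let $(x_\sigma)_{\sigma\in I}$ be worlds of $M$. A world $u$ of $N$ is a \textit{$U$-limit} of this family if the $L$-formulas true at $u$ are exactly those true at $x_\sigma$ for $U$-almost all $\sigma$.

\begin{lem}\label{limit}
Let $u$ be a $U$-limit of $(x_\sigma)$, let $\gamma\in L$ and let $b\in\omega$. Suppose that, for almost all $\sigma$, the world $x_\sigma$ has at most $b$ successors satisfying $\gamma$, and $y_\sigma$ is one of them. Then some successor of $u$ is a $U$-limit of $(y_\sigma)$.
\end{lem}
\begin{proof}
List these successors as $y^1_\sigma=y_\sigma,\dots,y^b_\sigma$, with repetitions if needed. Let $\Gamma_i$ be the set of formulas true at almost all $y^i_\sigma$. Choose $\chi\in\Gamma_1$ that belongs to no $\Gamma_i$ different from $\Gamma_1$. Each of the formulas
\[\Diamond(\gamma\land\chi)\qquad\text{and}\qquad\Box(\gamma\land\chi\to\varphi)\quad(\varphi\in\Gamma_1)\]
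holds at almost all $x_\sigma$, hence at $u$. So $u$ has a successor satisfying $\Gamma_1$.
\qed\end{proof}

Call a world of $N$ a \textit{$v$-hub} if it is $L$-equivalent to $H^\omega_s$ for some $s$ over $v$. By Lemma~\ref{hide}, all $v$-hubs are $L$-equivalent. Call it a \textit{$v$-node} if each formula true at it is true at some $T^\omega_\sigma$ with $\sigma$ over $v$. Hubs and nodes are silent. A $v$-hub has a successor, and all its successors are $v$-nodes.

\begin{lem}\label{step}
For every $v$-node $u$, at least one of the following holds:
\begin{enumerate}
\item there is a path $u\to u'\to u''$ with $u'$ silent and $u''$ a $v$-node;
\item a successor of $u$ is $L$-equivalent to $C^\omega_s$ for some $s$ over $v$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $I$ be the set of $\omega$-records over $v$. The sets $\{\sigma\in I\mid T^\omega_\sigma\vDash\varphi\}$, for $\varphi$ true at $u$, have the finite intersection property. Extend them to an ultrafilter $U$. Then $u$ is a $U$-limit of $(T^\omega_\sigma)$. Since $S$ is finite, almost all records begin with the same state $s$.

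Suppose first that, for some $n$, almost all records have the form $sn\tau$. Put $\delta_0=t\land\Box\neg t$ and $\delta_{i+1}=t\land\Diamond\delta_i$. Then $\delta_n$ defines $D_n$ in $M$. The successors of $T^\omega_{sn\tau}$ satisfying $\Diamond\delta_n$ are its gates with first component $n$. There are at most $|S|+1$ of them. By Lemma~\ref{limit}, a successor $u'$ of $u$ is a $U$-limit of the gates $\gate{n}{T^\omega_\tau}$, and so is silent. Gates have two successors. By the same lemma, a successor $u''$ of $u'$ is a $U$-limit of the worlds $T^\omega_\tau$. This gives (1).

Otherwise, for every $n_0$, almost all records either equal $s$ or begin with $sn$ for some $n\ge n_0$. For such $\sigma$, let $y_\sigma$ be the unique successor of $T^\omega_\sigma$ satisfying $\neg\Diamond t$. It is $C^\omega_s$ or $C^n_s$, respectively. By compositionality and Lemma~\ref{conv}, a formula holds at almost all $y_\sigma$ iff it holds at $C^\omega_s$. Lemma~\ref{limit} now gives (2).
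\qed\end{proof}

\begin{proof}[of Theorem~\ref{lower}]
By Lemma~\ref{good}, $M,h\vDash\AW$. Let $u$ be a $v$-hub of $N$. Move to a successor and apply Lemma~\ref{step} repeatedly. Case (1) cannot be used forever, since $N$ has no infinite silent path. So a silent path leads from $u$ to a world equivalent to $C^\omega_{s}$, for some state $s=s(u)$ over $v$.

The worlds $C^\omega_s$ and $E^\omega_{k,r}$ have finitely many successors. Apply Lemma~\ref{limit} twice, to constant families. For each $(k,r)\in\mathit{out}(s)$, this extends the path through a world labelled $k$ to an $|r|$-hub $u_{k,r}$.

We define a strategy $S'$. Its states over $v$ are the pairs $(v,B)$, where $B$ is a bisimulation class of $v$-hubs. For each state choose $u\in B$, and put
\[\mathit{out}(v,B)=\{(k,(|r|,[u_{k,r}]))\mid(k,r)\in\mathit{out}(s(u))\},\]
where brackets denote bisimulation classes. This set projects to the move played at $s(u)$, so $S'$ is a strategy.

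A finite path from $u$ can be copied, with its labels and the class of its endpoint, from any world bisimilar to $u$. Hence every infinite path of $S'$ yields an infinite path of $N$ with the same labels other than $\eps$. So it is good. As $u_0$ is a $v_0$-hub, $S'$ wins from $v_0$.

By assumption, at least $m$ states of $S'$ lie over some position $v$. They give $m$ pairwise non-bisimilar $v$-hubs, and these are $L$-equivalent.
\qed\end{proof}

\begin{cor}\label{ctl}
If a compositional logic $L$ expresses $\AF c$ for $m$ distinct letters $c$, and has a further letter, then $\hm(L)\ge m$. In particular, CTL, CTL$^*$, PDL with the repeat operator, and the $\mu$-calculus have Hennessy--Milner number $\infty$. None of them has bisimulation somewhere else or a canonical model, even over serial models.
\end{cor}
\begin{proof}
Let $K$ consist of the $m$ letters, and let $W$ require each of them infinitely often. Take one position $v$, with a move $\{(c,v)\}$ for each $c\in K$. Eve wins by cycling through the moves. A strategy with fewer than $m$ states has a cycle that misses a letter.

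Let $M,h$ be the serial model constructed above, and let $N,u_0\equiv_L M,h$. The formulas $\Box^n\AF c$ and $\Box^n\neg(c\land c')$, for distinct $c,c'\in K$, hold at $h$ and hence at $u_0$. Together they imply $\AW$. So Theorem~\ref{lower} applies. The named logics express $\AF c$ for every $c$, and are compositional by Lemma~\ref{comp}.
\qed\end{proof}

\subsection{The Converse}

For the logics $L_W$, memory is the only obstacle.

\begin{thm}\label{exact}
For every objective $W$,
\[\memf(W)\le\hm(L_W)\le\mem(W).\]
Moreover:
\begin{enumerate}
\item $L_W$ has a canonical model iff $\hm(L_W)=1$ iff $W$ is positional. This is decidable.
\item If $W$ is the Muller objective of $\mc{F}$, then $\hm(L_W)=m_{\mc{F}}$.
\end{enumerate}
\end{thm}
\begin{proof}
The first inequality follows from Theorem~\ref{lower}. Let $m=\mem(W)$. We build a model in which every theory holds at no fewer than one and no more than $m$ worlds. The remaining claims then follow from Theorem~\ref{known}.

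Call a theory \textit{positive} if it contains $\AW$, and \textit{negative} otherwise. Form an arena on the positive theories. Each pointed model $w$ with positive theory $\Gamma$ and label $k$ gives the move
\[\{(k,\Delta)\mid\Delta\text{ is the theory of a successor of }w\}\]
at $\Gamma$. Add a position $*$ whose only move contains $(\eps,\Gamma)$ for every positive $\Gamma$. Eve wins from $*$ by following a model of the theory that Adam picks first. So she has a strategy $S$ with memory $m$ winning from $*$. It has a state over every positive theory.

The worlds of our model are these states and the negative theories, each negative theory lying over itself. A world over $\Gamma$ satisfies the letters in $\Gamma$. States keep their edges from $S$. A negative $\Gamma$ has an edge to every world over $\Delta$ whenever some pointed model of $\Gamma$ has a successor with theory $\Delta$.

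We show by induction that a world over $\Gamma$ satisfies $\varphi$ iff $\varphi\in\Gamma$. Letters and Boolean connectives are clear.

For $\Diamond$, every edge lies over a pair of theories realized by an edge of some model. Also, the successors of a world over $\Gamma$ cover all successor theories of at least one model of $\Gamma$. These facts give the two directions.

States satisfy $\AW$ because $S$ is winning. If $\Gamma$ is negative, a model of $\Gamma$ has an infinite path that is not good. All theories along this path are negative, so they form such a path in our model too.
\qed\end{proof}

\paragraph{Discussion}
The requirement that $c$ recur infinitely often is positional, so its logic has a canonical model. The usual canonical relation does not provide one. To see this, let each ordinal see all smaller ones, with no letters true. Then $\omega$ and $\omega+1$ have the same theory. It contains $\AW$, but the usual relation gives it a silent loop. Thus with one recurrence requirement the usual construction fails and can be repaired. With two, no construction works.

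The obstruction concerns whole theories and infinite branching. A single satisfiable $\mu$-calculus formula has a finite model, and in an image-finite model equivalent worlds are bisimilar.

\section{Application: Fragments of the Modal $\mu$-Calculus}\label{frag}

We now locate the boundary inside the $\mu$-calculus. Formulas are in negation normal form, and negation means taking the dual. They are \textit{guarded}: every binder binds some occurrence, and a modality separates each such occurrence from its binder. This costs the full calculus no expressive power. We use the evaluation game between Verifier and Refuter~\cite{BS}. An infinite play is won by Verifier iff the outermost variable unfolded infinitely often is a $\nu$-variable.

\begin{defi}
A \emph{syntactic fragment} is a logic $F$, consisting of guarded $\mu$-calculus sentences, such that:
\begin{enumerate}
\item $F$ contains the Fischer--Ladner closure of each of its members;
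\item $F$ is closed under \emph{insertion of tests}, i.e.\ replacing one occurrence of a subformula $\beta$ by $p\land\beta$ or $p\lor\beta$, for a letter $p$.
\end{enumerate}
\end{defi}

Examples are the alternation-free fragment and the fragments of bounded alternation depth or with a bounded number of variables. A formula is \textit{continuous}~\cite{Fon,RV} if no occurrence of a $\mu$-variable is separated from its binder by $\Box$ or $\nu$, and no occurrence of a $\nu$-variable by $\Diamond$ or $\mu$.

\begin{thm}\label{dich}
For a syntactic fragment $F$, the following are equivalent:
\begin{enumerate}
\item $F$ has bisimulation somewhere else, or equivalently a canonical model.
\item Every theory of $F$ has a model in which $F$-equivalent worlds are bisimilar.
\item Every formula of $F$ is continuous.
\item Every formula of $F$ is expressible in $\ML_\infty$.
\end{enumerate}
\end{thm}

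To prove this, we show that any failure of continuity expresses $\AF$ on stretched models. Let $M$ be a model over three letters $c_0,c_1,t$. Let $d\ge1$, and let $P_j$, for $j\in\mathbb{Z}_d$, be distinct finite sets of other letters. The model $M^\sharp$ has worlds $(w,j)$, where $w$ is in $M$ and $j\in\mathbb{Z}_d$ is the \textit{phase}. Its edges are
\[(w,0)\to(w',1)\ \text{ for }w\to w',\qquad (w,j)\to(w,j+1)\ \text{ for }j\neq0.\]
The letters true at $(w,j)$ are those of $P_j$, together with those of $w$ if $j=0$. Define $\varphi^\sharp$ to hold at $M,w$ iff $\varphi$ holds at $M^\sharp,(w,0)$. Put $F^\sharp=\{\varphi^\sharp\mid\varphi\in F\}$.

This is a logic over $c_0,c_1,t$, since $\Diamond\varphi^\sharp$ is $(\Diamond^d\varphi)^\sharp$. It is also compositional. Given a finite congruence $\approx$, put $w\approx^\sharp w'$ iff $(w,0)\approx(w',0)$. A bisimulation up to $\approx^\sharp$, copied to each phase, is a bisimulation up to $\approx$. So $\approx^\sharp$ is a finite congruence.

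\begin{lem}\label{stretch}
If a syntactic fragment $F$ contains a formula that is not continuous, then $d$ and the sets $P_j$ can be chosen so that $F^\sharp$ expresses $\AF c_0$ and $\AF c_1$.
\end{lem}
\begin{proof}
By duality and Fischer--Ladner closure, $F$ contains a sentence $\mu x.\alpha$ in which $x$ occurs under a $\Box$ or under some $\nu y$. We first find a closed walk through its syntax tree that passes a $\Box$.

If $x$ occurs under a $\Box$, follow the branch to that occurrence and return to the root. Otherwise, choose a branch from $\nu y$ to an occurrence of $y$. It contains a modality. If it contains a $\Diamond$, replace $\mu x.\alpha$ by the dual of the member of its closure that corresponds to $\nu y$; this puts us in the first case. If not, it contains a $\Box$. Then walk from the root to $\nu y$, once round the branch to $y$, down to $x$, and back to the root.

Verifier loses the play that repeats this walk forever. Let $d$ be the number of its modal steps. Number them cyclically so that step $0$ is a $\Box$-step. Give each visit to a subformula the phase of the next modal step, counting a step made from that subformula itself. If an occurrence is visited twice in one round, the visits have different phases. Indeed, they are separated by the $l$ modal steps of the branch to $y$, and $0<l<d$ by guardedness.

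Using fresh letters for each occurrence, replace the conjunctions and disjunctions on the walk as follows:
\begin{align*}
\beta_1\land\beta_2&\ \mapsto\ (p_1\lor\beta_1)\land(p_2\lor\beta_2),\\
\beta_1\lor\beta_2&\ \mapsto\ (p_1\land\beta_1)\lor(p_2\land\beta_2).
\end{align*}
Suitable values of $p_1,p_2$ reduce either formula to whichever $\beta_i$ we wish. Choose $P_j$ so that each connective visited in phase $j$ reduces to the branch taken by the walk. Add fresh letters to make the sets $P_j$ distinct. Finally, for $c\in\{c_0,c_1\}$, replace the subformula $\Box\beta$ of step $0$ by $c\lor\Box\beta$. The resulting sentence $\chi_c$ is in $F$.

Let $e\in\{0,\dots,d-1\}$ be the phase of the root, and evaluate $\chi_c$ at a world of $M^\sharp$ of phase $e$. At step $0$, Verifier wins if $c$ holds, and otherwise Refuter picks a successor. At the other modal steps there is exactly one successor, and $c$ is false. Any other departure from the walk loses for the player who makes it. Hence $(c\lor\Box^e\chi_c)^\sharp$ is equivalent to $\AF c$.
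\qed\end{proof}

\begin{proof}[of Theorem~\ref{dich}]
$(1)\Rightarrow(2)$ is immediate. For $(3)\Rightarrow(1)$, see Appendix~\ref{app-cont}.

$(2)\Rightarrow(3)$. Suppose that (3) fails, and take $F^\sharp$ from Lemma~\ref{stretch}. By Corollary~\ref{ctl}, there is a pointed model $M,h$ such that every $F^\sharp$-equivalent model has two distinct $F^\sharp$-equivalent worlds.

If (2) holds, then after factoring out bisimilarity we get a model $N,u\equiv_F M^\sharp,(h,0)$ whose worlds have distinct theories. We may assume that $u$ generates $N$. Prefixing $\Box^n$ shows that every $F$-formula valid in $M^\sharp$ is valid in $N$. So each world of $N$ has a phase, carries letters as that phase prescribes, and has successors only in the next phase. A world of nonzero phase satisfies $\Diamond\varphi\leftrightarrow\Box\varphi$ for all $\varphi\in F$, so it has exactly one successor.

Let $N_0$ consist of the worlds of phase $0$, with the letters $c_0,c_1,t$ and with the paths of length $d$ as edges. For a world $z$ of $N$, let $\hat z$ be the first world of phase $0$ at or after $z$. Relating each $z$ of phase $j$ to $(\hat z,j)$ gives a bisimulation between $N$ and $N_0^\sharp$. Therefore $N_0,u\equiv_{F^\sharp}M,h$, and the worlds of $N_0$ have distinct $F^\sharp$-theories. This is a contradiction.

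$(3)\Rightarrow(4)$. Continuous fixed points are reached in $\omega$ steps~\cite{Fon,RV}. Replace them, from the inside out, by the disjunctions or conjunctions of their finite approximants.

$(4)\Rightarrow(3)$. By induction on $\varphi\in\ML_\infty$, for each $j$ the property $M^\sharp,(w,j)\vDash\varphi$ of $M,w$ is definable in $\ML_\infty$. So if (4) holds and (3) fails, Lemma~\ref{stretch} makes $\AF c_0$ definable in $\ML_\infty$. Taking $c_0$ false, we could then define well-foundedness, which is impossible~\cite{GO}.
\qed\end{proof}

\section{Conclusion and Future Work}

We have related the existence of models in which logical equivalence is bisimilarity to the memory of strategies. For the logics $L_W$, a canonical model exists exactly when $W$ is positional. For compositional logics, two formulas $\AF c_0$ and $\AF c_1$ already exclude one. In particular, no choice of saturated models can play for the $\mu$-calculus the role that ultrafilter extensions play in~\cite{WD}. Among syntactic fragments, the continuous $\mu$-calculus is the largest for which such a choice exists.

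Two questions remain. Theorem~\ref{dich} uses insertion of tests, and we do not know whether closure under substitution and relativization suffices for $(2)\Rightarrow(4)$. Theorem~\ref{lower} uses finite congruences, so it leaves open which non-compositional extensions of CTL have canonical models.

\appendix
\section{Proof of Proposition~\ref{classes}}\label{app-classes}
\begin{proof}
Suppose that $L$ is not compact. Then some maximal finitely satisfiable set $\Gamma$ has no model. Enumerate $\Gamma$. Taking conjunctions of suitable initial segments gives $\varphi_0=\top,\varphi_1,\dots$ in $\Gamma$ such that each $\varphi_{n+1}$ implies $\varphi_n$, each member of $\Gamma$ follows from some $\varphi_n$, and each $\psi_n=\varphi_n\land\neg\varphi_{n+1}$ has a pointed model $w_n$.

Let $\mc{C}_1$ consist of the $w_n$ with $n$ even, and $\mc{C}_2$ of those with $n$ odd. Every formula or its negation holds at all but finitely many $w_n$, so $\mc{C}_1\asymp_L\mc{C}_2$. Each $\neg\psi_n$ is valid in one of the two classes. Bisimilar members of $\mc{C}_1^*$ and $\mc{C}_2^*$ therefore satisfy every $\neg\psi_n$, hence every $\varphi_n$, hence $\Gamma$. This is a contradiction.
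\qed\end{proof}

\section{Proof of Lemma~\ref{comp}}\label{app-comp}
\begin{proof}
Let $\varphi$ be a $\mu$-calculus sentence. Each subformula $\beta$ determines a sentence $\hat\beta$ of the Fischer--Ladner closure, obtained by expanding its free variables. Verifier wins the evaluation game from $(\beta,w)$ iff $w\vDash\hat\beta$. Let $\approx$ be agreement on this finite closure.

Let $Z$ be a bisimulation up to $\approx$, with $(w,w')\in Z$ and $w\vDash\hat\beta$. From $(\beta,w')$, Verifier copies a winning strategy for $(\beta,w)$, keeping the two current worlds $Z$-related. If they become $\approx$-related, her current position is winning on both sides, and she switches to a winning strategy for it. Otherwise the two plays pass through the same formulas, at worlds with the same letters, so she wins both. Thus $w'\vDash\hat\beta$. By symmetry $w\approx w'$.
\qed\end{proof}

\section{Proof of Theorem~\ref{dich}, $(3)\Rightarrow(1)$}\label{app-cont}
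\begin{proof}
We use the shadow plays of~\cite{RV}. First, Verifier wins every play on a continuous formula that visits some $\Box\beta$ infinitely often. Such a play leaves $\Box\beta$ infinitely often through a variable $y$ free in it. By continuity, $y$ is a $\nu$-variable. If $y$ is not the outermost variable unfolded infinitely often, the play also leaves the scope of $\nu y$ infinitely often through some variable. This is again a $\nu$-variable. Continuing outwards proves the claim.

Take the theories of $F$ as worlds, each satisfying the letters it contains. Put $\Gamma\to\Delta$ if some pointed model of $\Gamma$ has a successor with theory $\Delta$. Let $\varphi\in\Gamma$. Playing from $(\varphi,\Gamma)$, Verifier maintains a shadow play in some model, in which she follows a winning strategy. The shadow has the same current formula, and its current world has the current theory. All moves other than $\Box$-moves can be copied between the two plays.

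Suppose that Refuter moves from $(\Box\beta,\Gamma')$ to $(\beta,\Delta)$. By closure, $\hat\beta\in F$. The shadow shows that $\Box\hat\beta\in\Gamma'$, so $\hat\beta\in\Delta$. Verifier starts a new shadow play at a model of $\Delta$.

If she restarts finitely often, the play ends as its last shadow does, and she wins. If she restarts infinitely often, she wins by the claim. So the world $\Gamma$ satisfies every member of $\Gamma$. As $F$ is closed under negation, its theory is exactly $\Gamma$.
\qed\end{proof}

\end{document}
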